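# Solving Linear Programs with Unobserved Constraints from One Noisy Bit per Trial

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online linear programming with unobserved constraints (LPUC) when each trial returns a single noisy pass/fail signal. The signal does not say which constraint failed or by how much. We assume that a ball of feasible points is known, and that the signal leans toward the correct answer by at least a known constant $\kappa$ times the relative distance to the boundary, capped at one. Its law is otherwise unknown and may change adversarially.

For a fixed decision set in $\mathbb R^d$, we give a polynomial-time algorithm whose expected regret and constraint violation are $\tilde O(d^{3/2}\sqrt T/\kappa)$, plus a term that is polylogarithmic in $T$. The bound does not depend on the number $m$ of constraints. For adversarially changing decision sets on which the constraints have bounded width, we give an exponential-time algorithm with bounds $\tilde O(d^{3/2}\sqrt{mT}/\kappa)$. We prove a lower bound of $\Omega(d\sqrt{mT}/\kappa)$ for $m\le e^{d/800}$, $\kappa\le1/5$ and large $T$. If local pseudorandom generators exist, no polynomial-time algorithm has a comparable guarantee on thin changing sets.

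**Keywords:** Online Learning, Linear Programming, One-Bit Feedback

## 1. Introduction

Yang, Mannor and Xu proposed to solve a linear program by trial and error: submit a solution, receive feedback about its feasibility, and try again. Their analysis gives the learner a separate noisy reading of $f(\mathbf a_i^\top\mathbf x-b_i)$ for every constraint, where the link $f$ is known and has slope bounded away from zero. With this information they obtain $\tilde O(d\sqrt T)$ regret. Now consider their network example from the side of a sender who chooses rates on $d$ paths. The sender cannot see the links, and learns only whether a packet was lost. A loss is more likely under overload, but it does not name the overloaded link, and the loss curve is unknown. This paper shows that such a signal is enough for $\sqrt T$ regret.

Later work on bandits with unknown polytopes also uses one reading per constraint (Gangrade et al., 2024; Gangrade and Saligrama, 2025), and Sridharan and Yoo (2024) need a regression model for the feedback. Bei et al. (2015) use the index of a violated constraint and Lee et al. (2018) use a membership oracle, both without stochastic noise. Repeating membership queries to remove noise and then committing gives regret $T^{2/3}$ at best. When the mean feedback is itself convex, one can turn to convex bandits (Lattimore, 2020; Foster et al., 2021; Fokkema et al., 2024). Our mean feedback need not be convex, monotone or stationary, and we know of no earlier $\sqrt T$ guarantee for it.

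We assume a known feasible ball and a known margin constant $\kappa$, and prove the following. The dependence on the size of the decision sets is given in Section 4.

- For a fixed decision set, LPUC-Newton runs in polynomial time. Its expected regret and violation are $\tilde O(d^{3/2}\sqrt T/\kappa)$ plus a lower-order term, for any number of constraints, even infinitely many.
- For adversarially changing sets and constraints of bounded width, LPUC-Bet achieves $\tilde O(d^{3/2}\sqrt{mT}/\kappa)$ in exponential time. In the range of our lower bound, this is optimal in $m$, $T$ and $\kappa$ up to logarithms.
- Under a pseudorandomness assumption, the second guarantee cannot be achieved in polynomial time when the sets may be thin.

In both settings a factor $\sqrt d$ remains between our upper and lower bounds.

Both algorithms use the radial reformulation of Renegar (2016). The new step in each is to extract a quantitative measurement from feedback whose sign alone can be trusted. LPUC-Newton combines a line search that never overshoots by much with random truncation (Rhee and Glynn, 2015). It passes the result to a Gaussian online Newton method (Lattimore and György, 2023; Fokkema et al., 2024), in the form given by Bakhtiari et al. (2026). Our estimates are heavy-tailed and slightly biased, so we analyze that method afresh.

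LPUC-Bet uses a multiplicative update in the style of Cesa-Bianchi et al. (2007) and Paes Leme et al. (2022). The update is balanced so that it needs no link and its estimate of the feasible set stays convex. Exploration follows the estimation-to-decisions principle of Foster et al. (2021) and the multi-scale idea of Bubeck and Eldan (2016).

**Notations:** $\mathbb B$ is the Euclidean unit ball, $[a]_\pm=\max\{0,\pm a\}$, and $\|\mathbf y\|_{\mathbf M}^2=\mathbf y^\top\mathbf M\mathbf y$. The gauge of a set is $\gamma_{\mathcal S}(\mathbf x)=\inf\{s>0:\mathbf x\in s\mathcal S\}$. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm. We take $d\ge2$ and $n=d-1$, and $W$ is standard Gaussian in $\mathbb R^n$. The letter $C$ denotes universal constants.

## 2. Problem Setting

In round $t$ the learner sees a set $\mathcal S_t$, which may depend on the past, and faces the program

$$\max\ \mathbf c^\top\mathbf x\quad\text{s.t.}\quad\mathbf A^\top\mathbf x\le\mathbf b,\ \ \mathbf x\in\mathcal S_t. \tag{1}$$

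The unit vector $\mathbf c$ is known. The matrix $\mathbf A\in\mathbb R^{d\times m}$ and the vector $\mathbf b>\mathbf 0$ are not. Let $V_t$ be the optimal value, $P=\{\mathbf x:\mathbf A^\top\mathbf x\le\mathbf b\}$ and $\mathbf w_i=\mathbf a_i/b_i$. The *load* of $\mathbf x$ is

$$g(\mathbf x)=\gamma_P(\mathbf x)=\max\{0,\mathbf w_1^\top\mathbf x,\dots,\mathbf w_m^\top\mathbf x\},$$

so $\mathbf x\in P$ exactly when $g(\mathbf x)\le1$. The learner plays $\mathbf x(t)\in\mathcal S_t$ and receives one number $r(t)\in[-1,1]$, for example a bit $\pm1$. The horizon and the constants below are known.

1. Each $\mathcal S_t$ is closed and convex, and $B\mathbb B\subseteq\mathcal S_t\subseteq L\mathbb B$. We write $R=L/B$ and take $R\ge2$.
2. $B\mathbb B\subseteq P$.
3. For some $\kappa\in(0,1]$, with $z=g(\mathbf x(t))-1$,
$$z\cdot\mathbb E[r(t)\mid\text{past},\mathbf x(t)]\ \ge\ \kappa\,|z|\min\{|z|,1\}.$$
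The past includes all random choices that the learner has made so far.
4. (Used only for changing sets.) The learner knows $m$, a set $\mathcal A\subseteq B^{-1}\mathbb B$ containing every $\mathbf w_i$, and a *width* $\Lambda\ge1$ with $\mathbf w^\top\mathbf x\le\Lambda$ for all $\mathbf w\in\mathcal A$ and $\mathbf x\in\mathcal S_t$. The choice $\mathcal A=B^{-1}\mathbb B$, $\Lambda=R$ is always valid.

Yang et al. do not need Assumption 2. We do, because a run of failures need not reveal where a small feasible region lies. Assumption 3 covers the following cases.

*Flipped verdicts.* The true verdict is flipped with any probability up to $(1-\kappa)/2$, chosen adversarially.

*Noisy thresholds.* Let $r(t)=\mathrm{sign}(\max_i(\mathbf a_i^\top\mathbf x(t)-b_i)+\xi_t)$, where $\xi_t$ has conditional median zero and a density that is at least $\phi$ on $[-b_{\min},b_{\min}]$. The maximum has the sign of $z$ and magnitude at least $b_{\min}|z|$, so $\kappa=2\phi b_{\min}$.

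*Joint chance constraints.* Let the capacities $\mathbf b(t)$ be i.i.d. with an unknown log-concave law. Then $q(\mathbf x)=\Pr[\mathbf A^\top\mathbf x\le\mathbf b(t)]$ is log-concave (Prékopa, 1973). Take $P=\{q\ge p\}$ and $r(t)=p-\mathbf 1\{\text{trial passes}\}$, and suppose $q(\mathbf 0)\ge p_0>p$. Concavity of $\log q$ along rays gives $q\ge p(p/p_0)^z$ for $z<0$ and $q\le p(p/p_0)^z$ for $z>0$. Hence $\kappa=p(1-p/p_0)$. Here $P$ need not be a polytope, which Theorem 1 allows.

We use the absolute regret of Yang et al., and measure violation by the worst relative overload:

$$\mathrm{Regret}(T)=\sum_{t=1}^T|\mathbf c^\top\mathbf x(t)-V_t|,\qquad\mathrm{Violation}(T)=\sum_{t=1}^T[g(\mathbf x(t))-1]_+.$$

Their violation, which sums over constraints, is at most $\|\mathbf b\|_1$ times ours.

## 3. Algorithms

Let $G_t=\max\{g,\gamma_{\mathcal S_t}\}$. This function is convex and $(1/B)$-Lipschitz, and $\|\mathbf u\|/L\le G_t(\mathbf u)\le\|\mathbf u\|/B$. Let the columns of $\mathbf U$ be an orthonormal basis of $\mathbf c^\perp$, and put $\mathbf u_v(\mathbf y)=v\mathbf c+\mathbf U\mathbf y$ for $v>0$ and $\mathbf y\in\mathbb R^n$. Every point $\mathbf u/G_t(\mathbf u)$ is feasible, and the optimum has this form. Therefore $V_t\in[B,L]$ and

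$$\min_{\mathbf y}G_t(\mathbf u_v(\mathbf y))=v/V_t. \tag{2}$$

We set $\ell=C_0\log(dRT)$. Here and below, $C_0,C_1,C_2$ are sufficiently large universal constants.

**A fixed set.** When $\mathcal S_t=\mathcal S$, we drop the index from $G$ and $V$. Three routines turn the feedback into estimates of $G$.

- **Test**$(\mathbf x,\delta)$. If $\mathbf x\notin\mathcal S$, answer *out* without playing. Otherwise play $\mathbf x$ for $\lceil32\ell/(\kappa\delta)^2\rceil$ rounds. Answer *out* if the average feedback exceeds $\kappa\delta/4$, *in* if it is below $-\kappa\delta/4$, and *near* otherwise.
- **Search**$(\mathbf u,\delta)$. To *probe* $a$ is to call Test$(e^{-a}\mathbf u,\delta)$. Whenever a probe answers *near*, return that $a$. First probe $0$, and set $\sigma=1$ on *out* and $\sigma=-1$ on *in*. Probe $\sigma/T,2\sigma/T,4\sigma/T,\dots$ until the answer changes. Bisect between the last two probes until the interval has length at most $1/T$, and return its midpoint. If this would take more than $\ell$ probes, stop and return $0$.
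- **Estimate**$(\mathbf u,\eta)$. Set $Z_0=\exp(\text{Search}(\mathbf u,1))$ and $Y=Z_0-1$. For $j=1,\dots,K=\lfloor\log_2T\rfloor$, leave the loop with probability $3/4$. Otherwise set $Z_j=\exp(\text{Search}(\mathbf u,2^{-j}))$ and add $4^j(Z_j-Z_{j-1})$ to $Y$. Return $Y$ clipped to $[-1/\eta,1/\eta]$.

Search starts at step $1/T$ even when $\delta$ is large. This keeps the frequent coarse searches from causing large regret.

---
**Algorithm 1** LPUC-Newton

**Parameters:** $\rho=C_1n\ell^{3/2}$, $\lambda=1/(12\rho\sqrt\ell)$, $N_0=\lceil(dR\ell)^{C_2}\rceil$.

If $T<N_0/\kappa^2$, always play $\mathbf 0$. Otherwise set $v=B$ and $N=N_0$, and repeat this epoch until $T$ rounds have been played.

1. Set $\eta=(n\sqrt\ell/N)^{1/2}$, $\boldsymbol\mu_1=\mathbf 0$ and $\mathbf M_1=L^{-2}\mathbf I$.
2. For $k=1,\dots,N$:
   - Draw $W$ and set $X_k=\boldsymbol\mu_k+\mathbf M_k^{-1/2}W$.
   - Set $Y=\text{Estimate}(\mathbf u_v(X_k),\eta)$ if $\|W\|^2\le n\ell$, and $Y=0$ otherwise.
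   - Set $\mathbf Q=\mathbf I+2\eta\lambda Y(WW^\top-\mathbf I)$, $\ \mathbf M'=\mathbf M_k^{1/2}\mathbf Q\mathbf M_k^{1/2}$ and $\boldsymbol\mu'=\boldsymbol\mu_k-\eta Y\mathbf M_k^{-1/2}\mathbf Q^{-1}W$.
   - Let $\boldsymbol\mu_{k+1}$ be the $\|\cdot\|_{\mathbf M'}$-projection of $\boldsymbol\mu'$ onto $2L\mathbb B$.
   - Obtain $\mathbf M_{k+1}$ from $\mathbf M'$ by raising all eigenvalues below $L^{-2}$ to $L^{-2}$.
3. Let $\bar{\boldsymbol\mu}$ be the average of $\boldsymbol\mu_1,\dots,\boldsymbol\mu_N$, and let $a=\text{Search}(\mathbf u_v(\bar{\boldsymbol\mu}),N^{-1/2})$.
4. Replace $v$ by $v\exp(-a-N^{-1/2})$ clipped to $[B,L]$, and double $N$.

---

**Changing sets.** A trial can no longer be repeated, so we keep weights on hypotheses. Fix a $1/(LT)$-net of $\mathcal A$ that is contained in $\mathcal A$ and has at most $(3RT)^d$ points. Let $\mathcal G$ consist of the functions $h(\mathbf x)=\max\{0,\mathbf w_1'^\top\mathbf x,\dots,\mathbf w_m'^\top\mathbf x\}$ with all $\mathbf w_i'$ in the net.

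---
**Algorithm 2** LPUC-Bet

**Parameters:** $\eta=\kappa/(2\Lambda)$, $\mathcal E=md\ell/\eta^2$, $\tau_0=\min\{1/n,\sqrt{\ell\mathcal E/T}\}$, $\tau_j=2^j\tau_0$, and $J=\max\{j:n\tau_j\le1\}$.

Start with $\pi$ uniform on $\mathcal G$. In each round:

1. Set $\hat g=\sum_h\pi(h)h$ and $\hat G=\max\{\hat g,\gamma_{\mathcal S_t}\}$. Set $\hat V=\max\{\mathbf c^\top\mathbf x:\hat G(\mathbf x)\le1\}$ and $\hat F(\mathbf y)=\hat G(\mathbf u_{\hat V}(\mathbf y))$.
2. Draw $j\in\{0,\dots,J\}$ with probability proportional to $2^{-j}$.
3. Let $(\boldsymbol\mu_j,\boldsymbol\Sigma_j)$ minimize $\mathbb E\hat F(\boldsymbol\mu+\boldsymbol\Sigma^{1/2}W)-\frac{\tau_j}2\log\det\boldsymbol\Sigma$.
4. Draw $\mathbf y$ with density proportional to $\hat F$ times the density of $\mathcal N(\boldsymbol\mu_j,\boldsymbol\Sigma_j)$. Play $\mathbf x(t)=\mathbf u_{\hat V}(\mathbf y)/\hat F(\mathbf y)$.
5. With $z_h=h(\mathbf x(t))-1$, set $\beta=\sum_h\pi(h)[z_h]_+\big/\sum_h\pi(h)[z_h]_-$, where $0/0=1$. Put $\varphi(z)=[z]_+-\beta[z]_-$.
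6. Multiply each $\pi(h)$ by $1+\eta\,r(t)\,\varphi(z_h)$.

---

By construction $\hat G(\mathbf x(t))=1$. Hence $\mathbf x(t)\in\mathcal S_t$, $\hat g(\mathbf x(t))\le1$ and $\beta\in[0,1]$. Since $\sum_h\pi(h)\varphi(z_h)=0$ and $|\eta\varphi(z_h)|\le1/2$, the weights remain a probability distribution whatever the feedback is.

## 4. Performance Guarantees

**Theorem 1** *Let $\mathcal S_t=\mathcal S$ for all $t$, and let $P$ be any closed convex set, with $g=\gamma_P$. Under Assumptions 1–3, Algorithm 1 satisfies*

$$\mathbb E\Big[\frac{\mathrm{Regret}(T)}L+\mathrm{Violation}(T)\Big]\le\frac{C\,d^{3/2}\ell^6\sqrt T}\kappa+\frac{(dR\ell)^C}{\kappa^2}.$$

*It uses $\mathrm{poly}(d,T,\ell)$ real-number operations and membership queries to $\mathcal S$.*

By convexity, the average of the played points has expected objective error at most $\varepsilon L$ and expected overload at most $\varepsilon$ after $\tilde O(d^3/(\kappa\varepsilon)^2)$ trials, for small $\varepsilon$. The rate $d^{3/2}\sqrt T$ is the one that Fokkema et al. (2024) obtain for convex bandits from unbiased function values.

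**Theorem 2** *Under Assumptions 1–4, for adaptively chosen sets $\mathcal S_t$, Algorithm 2 satisfies*

$$\mathbb E\,\mathrm{Regret}(T)\le\frac{CL\Lambda\,d^{3/2}\ell^2\sqrt{mT}}\kappa,\qquad\mathbb E\,\mathrm{Violation}(T)\le\frac{2\Lambda\sqrt{md\ell T}}\kappa.$$

**Theorem 3** *Let $d\ge3$, $m\le\max\{d/3,e^{d/800}\}$, $\kappa\le1/5$ and $T\ge md^2/\kappa^2$. For every policy there is an instance satisfying Assumptions 1–4, with $L=4$, $\Lambda=8$ and $B=1/(16\sqrt d)$, on which*

$$\mathbb E[\mathrm{Regret}(T)+\mathrm{Violation}(T)]\ge\frac{d\sqrt{mT}}{160\,\kappa}.$$

*The sets are chosen in advance, and for $m=1$ they are all equal.*

Thus the number of constraints does not affect the guarantee for a fixed set, but costs a factor $\sqrt m$ for changing sets.

Our last result uses Assumption 2.1 of Daniely and Vardi (2021), which we call LPRG. It states that for every constant $s>1$ there are a constant $k$ and a predicate $\Phi:\{0,1\}^k\to\{0,1\}$ with the following property. Draw $N^s$ independent uniform ordered $k$-tuples of distinct elements of $[N]$. Label each tuple by applying $\Phi$ to the corresponding bits of a uniform seed in $\{0,1\}^N$. Given the tuples, no probabilistic polynomial-time algorithm distinguishes these labels from uniform ones with advantage above $1/3$.

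**Theorem 4** *Assume LPRG, and fix $a\ge1$ and $\varepsilon\in(0,1)$. There are constants $m,\kappa,L$ such that no policy running in time $\mathrm{poly}(d,T)$ has $\mathbb E\,\mathrm{Regret}(T)\le(d\log T)^aT^{1-\varepsilon}$ on all instances satisfying Assumptions 1–4 with $\Lambda=3$ and $B=(dT)^{-2}$. This holds even if each $\mathcal S_t$ is the sum of a given segment and $B\mathbb B$.*

On these instances Algorithm 2 has regret $O(d^{3/2}\sqrt T\log^2(dT))$. Theorem 4 does not exclude an efficient policy whose regret depends polynomially on $R$.

## 5. Proofs

### 5.1 An inequality for Gaussian smoothing

For Lipschitz $F:\mathbb R^n\to\mathbb R$, let $D_F=\mathbb E[F(W)W]$ and $H_F=\mathbb E[F(W)(WW^\top-\mathbf I)]$. The next lemma is a version of the regret-switching lemma of Bakhtiari et al. (2026). We prove it with a gradient estimate of the kind due to Hamilton (1993).

**Lemma 1** *If $F$ is convex and Lipschitz, then for all $\mathbf z$,*

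$$F(\mathbf z)\ge\mathbb EF(W)+\mathbf z^\top D_F-\operatorname{tr}H_F. \tag{3}$$

*If moreover $F$ is $4R$-Lipschitz, $\rho\ge1$, $\lambda=1/(12\rho\sqrt\ell)$ and $\|\mathbf z\|\le\rho$, then*

$$F(\mathbf z)\ge\mathbb EF(W)+\mathbf z^\top D_F+\lambda\mathbf z^\top H_F\mathbf z-2\operatorname{tr}H_F-8R(n+\rho)e^{-\ell}. \tag{4}$$

**Proof** By mollification we may take $F$ smooth. Let $\bar F(\mathbf y)=\mathbb EF(\mathbf y+W)$ and $H(\mathbf y)=\nabla^2\bar F(\mathbf y)$. Gaussian integration by parts gives $\nabla\bar F(\mathbf 0)=D_F$, $H(\mathbf 0)=H_F$ and $H(\mathbf y)=\mathbb E[\nabla F(\mathbf y+W)W^\top]$. Averaging the tangent inequality at $\mathbf y+W$ gives

$$F(\mathbf z)\ge\bar F(\mathbf y)+\nabla\bar F(\mathbf y)^\top(\mathbf z-\mathbf y)-\operatorname{tr}H(\mathbf y). \tag{5}$$

At $\mathbf y=\mathbf 0$ this is (3).

Let $\epsilon=4R/(e^\ell-1)\le8Re^{-\ell}$. Fix a unit vector $\mathbf e$ and set $\psi(\mathbf y)=\log(\mathbf e^\top H(\mathbf y)\mathbf e+\epsilon)$. Since $0\le\mathbf e^\top H\mathbf e\le4R$, the range of $\psi$ has length at most $\ell$. The function $\psi(\mathbf y)+\|\mathbf y\|^2/2$ is the logarithm of the Laplace transform of a positive function, so it is convex. It follows that $\psi(\mathbf y+\nabla\psi(\mathbf y))\ge\psi(\mathbf y)+\|\nabla\psi(\mathbf y)\|^2/2$, and so $\|\nabla\psi\|\le\sqrt{2\ell}$. For $\|\mathbf y\|\le1/(3\sqrt\ell)$ we obtain

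$$\tfrac12(H_F-\epsilon\mathbf I)\preceq H(\mathbf y)\preceq2H_F+\epsilon\mathbf I.$$

Take $\mathbf y=4\lambda\mathbf z$ in (5). Its first two terms equal

$$\bar F(\mathbf 0)+\mathbf z^\top D_F+\int_0^{4\lambda}(1-s)\,\mathbf z^\top H(s\mathbf z)\mathbf z\,ds.$$

The integral is at least $\lambda\mathbf z^\top H_F\mathbf z-\epsilon\rho$, and $\operatorname{tr}H(\mathbf y)\le2\operatorname{tr}H_F+n\epsilon$. This gives (4). ∎

### 5.2 Proof of Theorem 1

The *loss* of a round is $|\mathbf c^\top\mathbf x-V|/L+[g(\mathbf x)-1]_+$, which is at most $2R$. The theorem is trivial if $T<N_0/\kappa^2$, so assume otherwise. Then $n,R,\rho,\ell\le T$.

Every $\mathbf u$ passed to Search satisfies $1/R\le G(\mathbf u)\le R(3+\sqrt{n\ell})$, so $|\log G(\mathbf u)|\le T$. Hence every search reaches a point of $\mathcal S$ within its probe limit and plays at least one test. Step 3 therefore takes at least $N/\kappa^2$ rounds, and only epochs with $N\le2\kappa^2T$ begin. This bounds the running time, and gives $1/T\le\eta\le1$. For the analysis we complete all these epochs, continuing past round $T$ with any feedback that obeys Assumption 3.

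**The search.** Call a test *sound* if it plays no round, or if its average feedback is within $\kappa\delta/4$ of the average of the conditional means. By the Azuma–Hoeffding inequality, a test is unsound with conditional probability at most $2e^{-\ell}$.

Let $\alpha=\log G(\mathbf u)$. By Assumption 3, a sound probe at $a$ satisfies

$$\textit{out}\Rightarrow\alpha\ge a,\qquad\textit{in}\Rightarrow\alpha\le a,\qquad\textit{near}\Rightarrow|\alpha-a|\le\delta.$$

For the last implication, *near* gives $|g(\mathbf x)-1|\le\delta/2$ at a point $\mathbf x\in\mathcal S$, and so $|G(\mathbf x)-1|\le\delta/2$. A search with sound tests therefore ends within $C\log T\le\ell$ probes and returns $\alpha$ to within $\delta$, since $\delta\ge1/T$ in every call. Each of its probes satisfies $a\alpha\ge0$ and $|a|\le2|\alpha|+1/T$.

Consider an epoch with $v\le V$. Put $\Delta=\log(V/v)$ and $F(\mathbf y)=G(\mathbf u_v(\mathbf y))$. By (2), $F^*=\min F=e^{-\Delta}$. If $\Delta\le1$, then in every round of a sound search at $\mathbf u_v(\mathbf y)$,

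$$\text{loss}\le C\big(F(\mathbf y)-F^*+\Delta+1/T\big). \tag{6}$$

To see this, note that $|\alpha|\le\Delta+[F(\mathbf y)-1]_+$. The played point has objective $Ve^{-\Delta-a}\in(0,L]$, which is within $L|\Delta+a|$ of $V$. Its overload is at most $[e^{\alpha-a}-1]_+$. This is at most $[F(\mathbf y)-1]_+$ if $a\ge0$, and at most $e^{\Delta+1/T}-1$ if $a<0$.

**Lemma 2** *Condition on the past at a call of Estimate$(\mathbf u,\eta)$, and let $\tilde G=\max\{1,G(\mathbf u)\}$. Then*

$$|\mathbb EY-(G(\mathbf u)-1)|\le C\ell\eta\tilde G^2,\qquad\mathbb EY^2\le C\ell\tilde G^2.$$

*The call uses at most $C\ell^3/\kappa^2$ rounds in expectation, and all its tests are sound with probability at least $1-T^{-4}$.*

**Proof** There are at most $\ell^2$ tests, which gives the last claim. Level $j$ is run with probability $4^{-j}$ and takes at most $C\ell^24^j/\kappa^2$ rounds, which gives the round count.

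Write $G=G(\mathbf u)$, and let $I_j$ indicate that level $j$ is run. Let $\zeta_j$ be $Z_j-G$ clipped to $[-2^{1-j}G,2^{1-j}G]$, with $\zeta_j=0$ if $I_j=0$. Define

$$Y'=G-1+\sum_{j=0}^{K-1}\zeta_j(4^jI_j-4^{j+1}I_{j+1})+4^KI_K\zeta_K.$$

If all tests are sound, no $\zeta_j$ is clipped, and summation by parts shows that $Y$ is $Y'$ clipped to $[-1/\eta,1/\eta]$.

The coin for level $j+1$ is tossed after $\zeta_j$ is determined. So the terms of the sum are martingale differences, each with second moment at most $12G^2$. The last term has second moment at most $4G^2$ and mean at most $4G/T$ in absolute value. Thus $\mathbb EY'^2\le C\ell\tilde G^2$ and $|\mathbb EY'-(G-1)|\le4G/T$.

Clipping changes $Y'$ by at most $\eta Y'^2$. Since $|Y|\le T$, unsound tests change the first two moments by $O(T^{-2})$. ∎

Let $\mathbb E_k$ denote expectation given the past before step $k$ of an epoch, and put $\varepsilon_k=\mathbb E_kF(X_k)-F^*$.

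**Lemma 3** *In an epoch that starts with $v\le V$, with probability at least $1-2ne^{-\ell}$,*

$$\sum_{k=1}^N\varepsilon_k\le\rho^2/\eta\le Cn^{3/2}\ell^3\sqrt N.$$

**Proof** *Moments.* The function $F$ has a minimizer $\mathbf y^*$ with $\|\mathbf y^*\|\le L$. The function $F_k(\mathbf z)=F(\boldsymbol\mu_k+\mathbf M_k^{-1/2}\mathbf z)$ is $R$-Lipschitz, and $0\le F_k(W)-F^*\le R(3+\|W\|)$. So $\|F_k(W)-F^*\|_7\le\Gamma:=CR\sqrt n$. By Cauchy–Schwarz, $\mathbb E_k(F_k(W)-F^*)^4\le(\Gamma^7\varepsilon_k)^{1/2}$. With $\tilde F=\max\{1,F_k(W)\}$, this gives

$$\|\tilde F^2\|_2\le C\omega_k,\qquad\text{where }\omega_k=1+\Gamma^7\varepsilon_k. \tag{7}$$

*Potential.* Use as comparators the $2n$ points $\mathbf y^*\pm(B/T)\mathbf e_i$, where $\mathbf e_i$ is the standard basis. They lie in $2L\mathbb B$ and have value at most $F^*+1/T$. For a comparator $\mathbf y$, put $\mathbf z_k=\mathbf M_k^{1/2}(\mathbf y-\boldsymbol\mu_k)$ and

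$$\Psi_k=\tfrac12\|\mathbf z_k\|^2-\lambda^{-1}\log\det(L^2\mathbf M_k),$$

$$q=\mathbf z_k^\top W+\lambda\big((\mathbf z_k^\top W)^2-\|\mathbf z_k\|^2\big)-2(\|W\|^2-n).$$

We claim that

$$\Psi_{k+1}-\Psi_k\le\xi_k:=\eta Yq+2\eta^2n\ell Y^2. \tag{8}$$

Since $|\eta Y|\le1$ and $\lambda\le1/(8n\ell)$, we have $\|\mathbf Q-\mathbf I\|\le1/2$. Moreover,

$$\|\mathbf y-\boldsymbol\mu'\|_{\mathbf M'}^2=\mathbf z_k^\top\mathbf Q\mathbf z_k+2\eta Y\mathbf z_k^\top W+\eta^2Y^2W^\top\mathbf Q^{-1}W,$$

$$\log\det\mathbf Q\ge\operatorname{tr}(\mathbf Q-\mathbf I)-\|\mathbf Q-\mathbf I\|_{\rm F}^2\ge2\eta\lambda Y(\|W\|^2-n)-8\eta^2\lambda^2n^2\ell^2Y^2.$$

These give (8) for the pair $(\boldsymbol\mu',\mathbf M')$. Projection does not increase the distance to $\mathbf y$. Raising an eigenvalue from $p$ to $L^{-2}$ increases the quadratic term of $\Psi$ by at most $8(1-L^2p)\le-8\log(L^2p)$. It increases the log-determinant by $-\log(L^2p)$. As $\lambda^{-1}\ge8$, (8) follows.

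*Drift.* Let $k^*$ be the first $k$ at which $\|\mathbf z_k\|>\rho$ for some comparator. Then $k^*>1$, because $\|\mathbf z_1\|\le2$. For $k<k^*$ we have $\mathbb E_kq=0$ and $\|q\|_4\le C\rho$. By (4),

$$\mathbb E_k[(F_k(W)-1)q]=\mathbf z_k^\top D_{F_k}+\lambda\mathbf z_k^\top H_{F_k}\mathbf z_k-2\operatorname{tr}H_{F_k}\le-\varepsilon_k+2/T.$$

By Lemma 2,

$$\big|\mathbb E_k[Y\mid W]-(F_k(W)-1)\big|\le C\ell\eta\tilde F^2+\tilde F\,\mathbf 1\{\|W\|^2>n\ell\}.$$

The right side has $L^2$ norm at most $C\ell\eta\omega_k$, by (7) and $\Pr[\|W\|^2>n\ell]\le e^{-\ell/8}$. Lemma 2 and (7) also give $\mathbb E_kY^2\le C\ell\omega_k$ and $\mathbb E_k[Y^2q^2]\le C\ell\rho^2\omega_k$. Using $n\ell\le\rho$ and $|\eta Y|\le1$, and recalling that $Y=0$ when $\|W\|^2>n\ell$, we get

$$\mathbb E_k\xi_k\le-\eta\varepsilon_k+C\eta^2\ell\rho\,\omega_k,\qquad\mathbb E_k\xi_k^2\le C\eta^2\ell\rho^2\omega_k,\qquad|\xi_k|\le6\rho n\sqrt\ell.$$

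*Concentration.* Let $\nu=1/(6\rho n\sqrt\ell)$. Since $e^x\le1+x+x^2$ on $[-1,1]$, the process $\exp\sum_{i\le k}(\nu\xi_i-\nu\mathbb E_i\xi_i-\nu^2\mathbb E_i\xi_i^2)$, stopped before $k^*$, is a supermartingale. Apply Ville's inequality to each comparator. With probability at least $1-2ne^{-\ell}$, for all comparators and all $k<k^*$ with $k\le N$,

$$\Psi_{k+1}\le2-\eta\sum_{i\le k}\varepsilon_i+C\eta^2\ell\rho\Big(N+\Gamma^7\sum_{i\le k}\varepsilon_i\Big)+\ell/\nu.$$

Here $\eta^2\ell\rho N=\rho^2/C_1$ and $\ell/\nu=6\rho^2/C_1$. For large $C_2$, the condition $N\ge N_0$ gives $C\eta\ell\rho\Gamma^7\le1/2$.

*Determinant.* For $k<k^*$, both points $\mathbf y^*\pm(B/T)\mathbf e_i$ are within $\rho$ of $\boldsymbol\mu_k$ in $\|\cdot\|_{\mathbf M_k}$. Hence $(\mathbf M_k)_{ii}\le(\rho T/B)^2$. Also $\mathbf M_{k+1}\preceq3\mathbf M_k$. Hadamard's inequality now gives

$$\lambda^{-1}\log\det(L^2\mathbf M_{k+1})\le n\ell/\lambda=12\rho^2/C_1.$$

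Combining these bounds and taking $C_1$ large,

$$\|\mathbf z_{k+1}\|^2+\eta\sum_{i\le k}\varepsilon_i\le C\rho^2/C_1\le\rho^2.$$

So $k^*$ never occurs, and $k=N$ gives the lemma. ∎

**Summing over epochs.** Epoch $i$ has $N_i=2^iN_0$ steps and gap $\Delta_i$. Call it *good* if all its tests are sound and the conclusion of Lemma 3 holds.

Suppose that a good epoch starts with $v\le V$. By Jensen's inequality, $F(\bar{\boldsymbol\mu})-F^*\le Cn^{3/2}\ell^3/\sqrt{N_i}$. Before clipping, the next value of $v$ lies between $e^{-2/\sqrt{N_i}}v/F(\bar{\boldsymbol\mu})$ and $v/F(\bar{\boldsymbol\mu})\le V$. Therefore

$$0\le\Delta_{i+1}\le Ce^{\Delta_i}n^{3/2}\ell^3/\sqrt{N_i}.$$

We always have $e^{\Delta_i}\le R$. So after good epochs, $\Delta_i\le1$ for $i\ge1$, and $\Delta_i\le Cn^{3/2}\ell^3/\sqrt{N_i}$ for $i\ge2$.

Given that the earlier epochs are good, an epoch is bad with probability at most $4T^{-3}$. There are at most $\ell$ epochs, and the first $T$ rounds lose at most $2RT$. So the event that some epoch is bad contributes $O(1)$. Epochs $0$ and $1$ contribute at most $CRN_0\ell^3/\kappa^2$.

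For $i\ge2$, condition on the earlier epochs being good. By (6) and Lemma 2, the expected loss of the sound calls to Estimate is at most

$$\frac{C\ell^3}{\kappa^2}\,\mathbb E\sum_k\Big(\varepsilon_k+\Delta_i+\frac1T\Big)\le\frac{Cn^{3/2}\ell^6\sqrt{N_i}}{\kappa^2}.$$

Here we used Lemma 3, with $\varepsilon_k\le\Gamma$ on its failure event. In a good epoch the final search obeys the same bound by (6), because it takes at most $C\ell^2N_i/\kappa^2$ rounds. Summing over $N_i\le2\kappa^2T$ proves the theorem. ∎

### 5.3 Proof of Theorem 2

Let $e_t=G_t(\mathbf x(t))-1$. We first bound its sum of squares, although no model of the feedback is fitted.

**Lemma 4** $\ \mathbb E\sum_te_t^2\le\mathcal E$.

**Proof** Let $z=g(\mathbf x(t))-1$. We claim that $|e_t|\le|\varphi(z)|$. If $e_t>0$, then $e_t=z=\varphi(z)$, because $\mathbf x(t)\in\mathcal S_t$. If $e_t<0$, then $\gamma_{\mathcal S_t}(\mathbf x(t))<1$. This forces $\hat g(\mathbf x(t))=1$ and $\beta=1$, so $\varphi(z)=z\le e_t$.

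Since $|z|\le\Lambda$, Assumption 3 gives $z\,\mathbb Er(t)\ge2\eta z^2$, conditionally on the past and $\mathbf x(t)$. Because $\varphi(z)/z\in[0,1]$, it follows that $\varphi(z)\,\mathbb Er(t)\ge2\eta\varphi(z)^2$.

Choose $h\in\mathcal G$ with $|h-g|\le1/T$ on $L\mathbb B$. Then $|\varphi(z_h)-\varphi(z)|\le1/T$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and with the same conditioning,

$$\mathbb E\log\big(1+\eta r(t)\varphi(z_h)\big)\ge\eta^2\varphi(z)^2-\frac{\eta+2\eta^2\Lambda}T\ge\eta^2e_t^2-\frac1T.$$

These logarithms sum to at most $\log|\mathcal G|$, because $\pi(h)\le1$. Finally, $1+\log|\mathcal G|\le md\ell$. ∎

The overload in round $t$ is $[e_t]_+$. By Cauchy–Schwarz, $\mathbb E\,\mathrm{Violation}(T)\le\sqrt{T\mathcal E}$, as claimed.

For the regret, fix a round and condition on the past and $\mathcal S_t$. Let $F(\mathbf y)=G_t(\mathbf u_{\hat V}(\mathbf y))$. By (2), applied to $\hat G$ and to $G_t$, we have $\min\hat F=1$ and $\min F=\hat V/V_t$.

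The minimizer in step 3 exists, because

$$\mathbb E\hat F(\boldsymbol\mu+\boldsymbol\Sigma^{1/2}W)\ge\max\{\|\boldsymbol\mu\|,\|\boldsymbol\Sigma^{1/2}\|/2\}/L. \tag{9}$$

Let $F_j$ and $\hat F_j$ be $F$ and $\hat F$ composed with $\mathbf z\mapsto\boldsymbol\mu_j+\boldsymbol\Sigma_j^{1/2}\mathbf z$. Stationarity under translations and linear perturbations of $W$ gives $D_{\hat F_j}=\mathbf 0$ and $H_{\hat F_j}=\tau_j\mathbf I$. By (3),

$$1\le\mathbb E\hat F_j(W)\le1+n\tau_j\le2. \tag{10}$$

By (9) and (10), both $F_j$ and $\hat F_j$ are $4R$-Lipschitz, with values in $[0,R(3+4\|\mathbf z\|)]$.

**Lemma 5** *If $\mathbb E|F_j(W)-\hat F_j(W)|\le\delta:=\tau_j/(400\ell)$, then $\min F\ge1-9n\tau_j$.*

**Proof** Write $\tau=\tau_j$ and $E=F_j(W)-\hat F_j(W)$. Since $\tau\ge1/(n\sqrt T)$, we have $\|E\|_2\le7R\sqrt n\le\delta e^\ell$. Interpolation gives

$$\|E\|_{\ell/(\ell-1)}\le\|E\|_1^{1-2/\ell}\|E\|_2^{2/\ell}\le e^2\delta.$$

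For a unit vector $\mathbf e$, we have $\|\mathbf e^\top W\|_\ell\le\sqrt\ell$ and $\|(\mathbf e^\top W)^2-1\|_\ell\le3\ell$. Hölder's inequality yields

$$\|D_{F_j}\|\le\frac\tau{50\sqrt\ell},\qquad\frac\tau2\mathbf I\preceq H_{F_j}\preceq\frac{3\tau}2\mathbf I.$$

Apply (4) with $\rho=200n\sqrt\ell$. Its last term is at most $n\tau$ in magnitude. So for $\|\mathbf z\|\le\rho$,

$$F_j(\mathbf z)\ge\mathbb EF_j(W)-8n\tau+\lambda\tau\|\mathbf z\|^2/2.$$

On the sphere $\|\mathbf z\|=\rho$, the quadratic term equals $25n\tau/3>8n\tau$. There $F_j(\mathbf z)>\mathbb EF_j(W)\ge F_j(\mathbf 0)$. By convexity the minimum lies inside the sphere, where $F_j\ge1-\delta-8n\tau$. ∎

The weighting by $\hat F$ in step 4, together with (10), gives

$$\mathbb E[\,|e_t|\mid j]=\frac{\mathbb E|F_j(W)-\hat F_j(W)|}{\mathbb E\hat F_j(W)},\qquad\mathbb E[\mathbf c^\top\mathbf x(t)\mid j]=\frac{\hat V}{\mathbb E\hat F_j(W)}\ge\hat V(1-n\tau_j).$$

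Scale $j$ has probability between $2^{-j-1}$ and $2^{-j}$, and $J+1\le\ell$. Hence $\mathbb E[\hat V-\mathbf c^\top\mathbf x(t)]\le L\ell n\tau_0$.

Let $\theta=[1-\min F]_+\le1$, so that $V_t-\hat V\le L\theta$. Suppose $\theta>9n\tau_0$. Then $\tau_0=\sqrt{\ell\mathcal E/T}$. Since $9n\tau_J>1$, some $j<J$ satisfies $9n\tau_j<\theta\le18n\tau_j$. The hypothesis of Lemma 5 must fail at this $j$, and so

$$\mathbb Ee_t^2\ge2^{-j-1}\Big(\frac{\tau_j}{800\ell}\Big)^2\ge\frac{\tau_0\theta}{Cn\ell^2}.$$

In all cases, therefore, $\theta\le9n\tau_0+Cn\ell^2\sqrt{T/(\ell\mathcal E)}\ \mathbb Ee_t^2$.

The point $\mathbf x(t)/G_t(\mathbf x(t))$ is feasible, so $\mathbf c^\top\mathbf x(t)-V_t\le L|e_t|$. Also $\mathbf c^\top\mathbf x(t)\le\hat V$. Thus

$$|\mathbf c^\top\mathbf x(t)-V_t|\le L|e_t|+L\theta+\big(\hat V-\mathbf c^\top\mathbf x(t)\big).$$

Summing and using Lemma 4 gives $\mathbb E\,\mathrm{Regret}(T)\le CLn\ell^{3/2}\sqrt{T\mathcal E}$, which is the stated bound. ∎

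### 5.4 Proof of Theorem 3

We embed $m$ independent linear bandits and apply a coordinatewise testing argument, as in Dani et al. (2008). Let $k=\lfloor(d-1)/2\rfloor\ge d/4$. Write $\mathbf x=(\mathbf v,\mathbf y,s)\in\mathbb R^{d-1-k}\times\mathbb R^k\times\mathbb R$, with objective $s$.

Choose unit vectors $\mathbf p_1,\dots,\mathbf p_m\in\mathbb R^{d-1-k}$ with $|\mathbf p_i^\top\mathbf p_j|\le1/8$ for $i\ne j$. For $m\le d/3$ take them orthonormal. For $m\le e^{d/800}$, normalized random sign vectors work by Hoeffding's inequality. The rounds cycle through the sets

$$\mathcal S^{(j)}=\{\|\mathbf v-s\mathbf p_j\|\le1/8,\ \|\mathbf y\|_\infty\le1/\sqrt k,\ |s|\le2\}.$$

Constraint $j$ is $\mathbf p_j^\top\mathbf v+\delta\boldsymbol\sigma_j^\top\mathbf y\le1$. The $\boldsymbol\sigma_j\in\{\pm1\}^k$ are independent and uniform, and $\delta=\sqrt{km/T}/(10\kappa)$, so $\delta\sqrt k\le1/8$. The feedback is $\pm1$ with mean $2\kappa\max\{g(\mathbf x)-1,-1/2\}$, which lies in $[-1/2,1/2]$. Assumptions 1–4 hold with $\mathcal A=2\mathbb B$.

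On $\mathcal S^{(j)}$ we have $\mathbf w_i^\top\mathbf x\le1/2$ for $i\ne j$, so the feedback depends on $\boldsymbol\sigma_j$ alone. Also $\mathbf w_j^\top\mathbf x\ge s-1/8+\delta\boldsymbol\sigma_j^\top\mathbf y$, and the optimal value is $9/8+\delta\sqrt k$. The regret plus violation of such a round is therefore at least

$$\delta\sqrt k+\delta\boldsymbol\sigma_j^\top\mathbf y\ \ge\ \frac\delta{\sqrt k}\,\#\{l:\sigma_{jl}y_l\ge0\}.$$

Flipping $\sigma_{jl}$ changes the mean feedback by at most $4\kappa\delta/\sqrt k$, in at most $2T/m$ rounds. The Kullback–Leibler divergence between the two laws of the history is at most

$$\frac43\cdot\frac{16\kappa^2\delta^2}k\cdot\frac{2T}m<\frac12.$$

By Pinsker's inequality, $\Pr[\sigma_{jl}y_l\ge0]\ge1/4$ in each such round. The total, averaged over the signs, is at least $T\delta\sqrt k/4=k\sqrt{mT}/(40\kappa)$. ∎

### 5.5 Proof of Theorem 4

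We use the tuple encoding of Daniely and Vardi (2021). Take $s=\lceil(a+1)/\varepsilon\rceil$, and take $k$ and $\Phi$ from LPRG. Set $T=N^s$, $d=kN$ and $\mathbf c=\mathbf 1/\sqrt d$. Encode the $t$-th tuple $(i_1,\dots,i_k)$ by the vector $\boldsymbol\chi_t\in\{0,1\}^{[k]\times[N]}$ with ones at the positions $(j,i_j)$. Let $\mathcal S_t=[\mathbf 0,\boldsymbol\chi_t]+B\mathbb B$.

Each pattern $\mathbf p\in\Phi^{-1}(1)$ gives one constraint. Its vector $\mathbf w_{\mathbf p}$ has entry $1/(k-\frac12)$ at $(j,i)$ if seed bit $i$ equals $p_j$, and entry $0$ otherwise. If the label $y_t$ is $1$, then $g(\boldsymbol\chi_t)=k/(k-\frac12)$. If it is $0$, then $g(\boldsymbol\chi_t)\le1-\frac1{2k}$.

Let the feedback be $\pm1$ with mean $\frac12\max\{g(\mathbf x)-1,-\frac1{2k}\}$. The assumptions hold with $m\le2^k$, $\kappa=1/(4k)$, $L=2k$, $\mathcal A=[0,1/(k-\frac12)]^d$ and $\Lambda=3$.

Every $\mathbf x\in\mathcal S_t$ is within $B$ of its projection $\alpha\boldsymbol\chi_t$ on the segment, and $|g(\mathbf x)-\alpha g(\boldsymbol\chi_t)|\le2\sqrt dB$. So $\alpha$ and $y_t$ determine the mean feedback to within $\sqrt dB$. A distinguisher that holds only the tuples and labels can therefore simulate the whole interaction, with total variation error $o(1)$.

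We also have $V_t=(k-y_t/2)/\sqrt d+O(kB)$. Guess $y_t=1$ exactly when $\mathbf c^\top\mathbf x(t)<(k-\frac14)/\sqrt d$. For large $N$, each wrong guess costs regret at least $1/(5\sqrt d)$. With pseudorandom labels, the assumed policy makes an expected fraction of wrong guesses of at most

$$5\sqrt d\,(d\log T)^aT^{-\varepsilon}+o(1)=o(1).$$

With uniform labels, $y_t$ is independent of $\mathbf x(t)$ and the past, so this fraction concentrates at $1/2$. Comparing it with $1/4$ distinguishes the two cases with advantage $1-o(1)$, which contradicts LPRG. ∎

## References

A. Bakhtiari, K. Jamieson, T. Lattimore, and L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.

X. Bei, N. Chen, and S. Zhang. Solving linear programming with constraints unknown. In *ICALP*, 2015.

S. Bubeck and R. Eldan. Multi-scale exploration of convex functions and bandit convex optimization. In *COLT*, 2016.

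N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 2007.

V. Dani, T. P. Hayes, and S. M. Kakade. Stochastic linear optimization under bandit feedback. In *COLT*, 2008.

A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. In *COLT*, 2021.

H. Fokkema, D. van der Hoeven, T. Lattimore, and J. J. Mayo. Online Newton method for bandit convex optimisation. In *COLT*, 2024.

D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

A. Gangrade, T. Chen, and V. Saligrama. Safe linear bandits over unknown polytopes. In *COLT*, 2024.

A. Gangrade and V. Saligrama. Constrained linear Thompson sampling. arXiv:2503.02043, 2025.

R. S. Hamilton. A matrix Harnack estimate for the heat equation. *Communications in Analysis and Geometry*, 1, 1993.

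T. Lattimore. Improved regret for zeroth-order adversarial bandit convex optimisation. *Mathematical Statistics and Learning*, 2, 2020.

T. Lattimore and A. György. A second-order method for stochastic bandit convex optimisation. In *COLT*, 2023.

Y. T. Lee, A. Sidford, and S. S. Vempala. Efficient convex optimization with membership oracles. In *COLT*, 2018.

R. Paes Leme, C. Podimata, and J. Schneider. Corruption-robust contextual search through density updates. In *COLT*, 2022.

A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34, 1973.

J. Renegar. "Efficient" subgradient methods for general convex optimization. *SIAM Journal on Optimization*, 26, 2016.

C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63, 2015.

K. Sridharan and S. W. W. Yoo. Online learning with unknown constraints. arXiv:2403.04033, 2024.

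W. Yang, S. Mannor, and H. Xu. Online linear programming with unobserved constraints. Manuscript.
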